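# A sharp limit for clustering in the zero-inflated Normal-Block model with many clusters, and its consequences for network inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normal-Block model groups $p$ variables into $q$ hidden clusters and places a Gaussian graphical model on the clusters. The best clustering accuracy achievable in its zero-inflated version is determined when $q$ and $m=p/q$ diverge and each cluster shows of order one non-zero value per site. Clusters are equiprobable, and the latent variables are standardized and well conditioned. Covariate effects, zero-inflation probabilities and individual variances (of order one) are known.

With $n\sim\gamma m\log q$ sites, the accuracy is governed by the size of the set of variables that maximizes total correlation minus label entropy. Up to an arbitrarily small change in $\gamma$, no method does better. For networks of bounded degree, an exhaustive search does as well without knowing the network.

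With a common variance, a common zero-inflation level and a homogeneous network, the accuracy jumps from 0 to 1 at an explicit threshold. Under heavy zero-inflation, associations can lower this threshold by an arbitrarily large factor. For random regular networks, with $m$ at most a small power of $q$, the same threshold governs network inference. Below it, no estimator asymptotically finds more edges than a guess that ignores the data. Above it, almost all edges can be found.

## 1. Introduction

An association network records which entities remain dependent once all the others are accounted for. For Gaussian data it is the support of a precision matrix, commonly estimated with the Graphical-Lasso (Friedman et al., 2008). When the entities are numerous, one may group them and look for a network between the groups.

Tous and Chiquet (2025) follow this route with the Normal-Block model. They infer the clusters and the network jointly, so that each can help to find the other, and they allow for an excess of zeros. In their simulations, zero-inflation damages the clustering and widens the lead of joint inference over two-step methods. Network recovery is assessed with observed clusters only. This leaves three questions open. How much zero-inflation could a better method tolerate? How much can the network help the clustering? Does the network remain accessible once the clusters are lost?

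For complete data, Bunea et al. (2020) give minimax rates for clustering variables, and Eisenach et al. (2020) study inference on the network between clusters. Loh and Wainwright (2012) treat graphical models with missing entries but no hidden clusters. For Gaussian mixtures, Chen and Yang (2026) obtain sharp error exponents when the number of components is small compared with the signal-to-noise ratio, and Even (2026) studies statistical and computational thresholds under missing data.

With many clusters, Banks et al. (2016, 2018) locate information-theoretic thresholds up to constant factors, for block models and for mixtures. Romanov et al. (2022) find an exact noise threshold for learning independent mixture centres from complete data. Abrupt passages from no recovery to almost full recovery are known in other planted models (Reeves et al., 2019; Niles-Weed and Zadik, 2020). The result closest in form to ours is that of Lee et al. (2025), who describe the recoverable part of a planted subgraph by a variational formula. To our knowledge, no sharp threshold is available when entries are missing and the clusters are linked by a network.

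Here, we answer the three questions for many equiprobable clusters, each showing of order one non-zero value per site, under hypotheses (H1)–(H3) below. The main result is a bound on clustering accuracy that holds for every well-conditioned network, even a known one. It is attained for unknown networks of bounded degree. Its error term is small enough to also give the threshold for recovering a random regular network, when the clusters are not too large.

The proof replaces the sites, one at a time, by random lists of candidate labels. It borrows the interpolation principle (Guerra and Toninelli, 2002; Barbier and Macris, 2019) and the device of revealing a few labels (Montanari, 2008; Coja-Oghlan et al., 2018). The new step is a comparison between a site and a batch of lists that loses nothing in the leading constant.

Section 2 sets up the model. Sections 3 and 4 state the results on clustering and on the network, and Section 5 evaluates the threshold on examples. The proofs are in the appendices.

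**Notations.** We write $[q]=\{1,\dots,q\}$. Entropy, mutual information and Kullback–Leibler divergence are denoted $H$, $I$ and $\mathrm{KL}$, and the Frobenius norm $\|\cdot\|_F$. Constants $c>0$ and constants in $O(\cdot)$ depend only on quantities that stay fixed as $q\to\infty$.

## 2. The zero-inflated model with many clusters

### 2.1. The Normal-Block model

Variable $j\in[p]$ has a hidden label $z_j\in[q]$. At sites $i=1,\dots,n$,

$$
\begin{aligned}
&\text{Latent space: } && W_i\sim\mathcal N(0,\Sigma),\quad \Sigma=\Omega^{-1},\\
&\text{Non-zero entries: } && \mathbb P(j\in O_i)=\rho_j=1-\kappa_j,\\
&\text{Observation space: } && Y_{ij}=\mathbf 1_{j\in O_i}\,\big((B^\top X_i)_j+W_{iz_j}+\varepsilon_{ij}\big),\quad \varepsilon_{ij}\sim\mathcal N(0,D_j).
\end{aligned}
$$

The labels, the $W_i$, the $\varepsilon_{ij}$ and the events $\{j\in O_i\}$ are all independent. The network is the off-diagonal support of $\Omega$. We fix $L\ge1$ and make the following hypotheses.

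- **(H1)** The labels are uniform on $[q]$, and both $q$ and $m=p/q$ tend to infinity.
- **(H2)** $\Sigma$ has unit diagonal and eigenvalues in $[1/L,L]$.
- **(H3)** All $D_j$ and all $m\rho_j$ lie in $[1/L,L]$.

We treat $q$, $B$, the $D_j$ and the $\kappa_j$ as known, which only strengthens the impossibility results. The sets $O_i$ can be read from the data, so we may take $B=0$. Throughout, for a fixed $\gamma>0$,

$$n=\lceil\gamma m\log q\rceil .$$

An estimate $\hat z\in[q]^p$ is assessed by its purity,

$$\mathrm{pur}(\hat z)=\max_{\psi:[q]\to[q]}\frac1p\,\#\{j:\psi(\hat z_j)=z_j\}.$$

Purity is at least the proportion of correct labels under the best permutation. If it tends to 1, so does that proportion (Appendix B.3).

### 2.2. Total correlation

Given $z$, let $\Gamma$ be the $p\times p$ correlation matrix of one site before zero-inflation. For sets of variables $U$ and $A$, define

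$$t(U)=-\tfrac12\log\det\Gamma_{UU},\qquad T(A)=\mathbb E_O\,t(A\cap O),$$

where $O$ is distributed as $O_1$. Thus $T(A)$ is the expected total correlation of the non-zero values of $A$ at one site. It depends on $z$ only through $z_A$.

The $n$ sites supply a total correlation $nT(A)$, while specifying the labels of $A$ costs $|A|\log q$. Let $A_\gamma$ be a maximizer of $\gamma mT(A)-|A|$, chosen by a fixed rule, and set

$$a(\gamma)=\frac{\mathbb E|A_\gamma|}{p},\qquad f(\gamma)=\frac1p\,\mathbb E\big[\gamma mT(A_\gamma)-|A_\gamma|\big].$$

Comparing the maximizers at two values of $\gamma$ shows that $a$ is non-decreasing.

## 3. Limits of clustering

### 3.1. General model

**Proposition 3.1.** *Assume (H1)–(H3).*

*(i) For every fixed $\gamma'>\gamma$, every estimator, even one that knows $\Omega$, satisfies*
$$\mathbb E\,\mathrm{pur}(\hat z)\le a(\gamma')+o(1).$$

*(ii) Fix $0<\gamma'<\gamma$ and an integer $\Delta$. There is an estimator that does not use $\Omega$ and satisfies, for every network of maximum degree at most $\Delta$,*
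$$\mathbb E\,\mathrm{pur}(\hat z)\ge a(\gamma')-o(1).$$

*The $o(1)$ terms are uniform in the parameters.*

The two parts are proved in Appendices A and B. No relation between the growth of $m$ and that of $q$ is required.

*Remark.* The two bounds differ only by an arbitrarily small change in $\gamma$. Having to infer a network of bounded degree therefore costs nothing at first order.

### 3.2. Spherical model

In the spherical model we take $D_j=\sigma^2$ and $\kappa_j=1-\mu/m$ for all $j$, with $\sigma^2$ and $\mu$ fixed. Then $\mu$ is the mean number of non-zero values per cluster and per site. Let $N^x$ be a vector of $q$ independent Poisson variables of mean $x$, and define

$$\theta=\frac\mu2\log\Big(1+\frac1{\sigma^2}\Big)-\frac1{2q}\,\mathbb E\log\det\Big(I_q+\frac{\Sigma\,\mathrm{diag}(N^\mu)}{\sigma^2}\Big).\tag{1}$$

This number is the average over clusters of

$$\theta_k=\int_0^\mu\mathbb E\,\iota_k(N^x)\,dx,\qquad \iota_k(N)=\frac12\log\frac{1+\sigma^2}{\sigma^2+v_{kk}(N)},$$

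where $v(N)=(\Omega+\mathrm{diag}(N)/\sigma^2)^{-1}$. A sequence of networks is called *homogeneous*, with value $\theta^*$, if $q^{-1}\sum_k|\theta_k-\theta^*|\to0$. This holds, for instance, if $\Omega$ is invariant under a transitive group of permutations and $\theta$ converges.

**Proposition 3.2.** *Assume (H1)–(H3), the spherical model and a homogeneous sequence of networks.*

*(i) If $\gamma\theta^*<1$, then $a(\gamma)\to0$ and the purity of every estimator tends to 0 in probability.*

*(ii) If $\gamma\theta^*>1$, then $a(\gamma)\to1$. If the degrees are also bounded, an estimator that does not use $\Omega$ has purity tending to 1 in probability.*

The proof is in Appendix C. The critical number of sites is thus

$$n^*=\frac{m\log q}{\theta^*}.$$

Since $\theta$ increases with $\mu$, this equation also gives the largest zero-inflation level that $n$ sites can tolerate.

## 4. Limits of network inference

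With unobserved clusters, the network can only be found up to relabelling. Almost complete clustering is enough for this.

**Proposition 4.1.** *Assume (H1)–(H3), degrees at most $\Delta$, and $a(\gamma')\to1$ for a fixed $\gamma'<\gamma$. There is an estimator $\hat\Omega$ such that, after relabelling the clusters, $\|\hat\Omega-\Omega\|_F^2/q\to0$ in probability.*

For a converse, fix $\Delta\ge3$ and $0<|\omega|<1/\Delta$, and take $q\Delta$ even. Let $G$ be a uniformly random $\Delta$-regular graph on $[q]$, with adjacency matrix $\mathsf A_G$. Set

$$\Omega=\Xi\,(I_q-\omega\mathsf A_G)\,\Xi,$$

where the positive diagonal matrix $\Xi$ gives $\Sigma$ a unit diagonal. Every edge then has partial correlation $\omega$, and (H2) holds for a fixed $L$.

**Proposition 4.2.** *Consider the spherical model under (H1), with this random network. There is a constant $\theta^*>0$ such that $\theta\to\theta^*$ in probability, and the following holds.*

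*(i) If $\gamma\theta^*<1$, there is $c>0$ such that, whenever $m\le q^c$, we have $I(G;Y)=o(q\log q)$. In that case, for every $\delta>0$ and every estimator $\hat G$ with at most $\Delta q/2$ edges,*
$$\mathbb P\big(\text{some relabelling of }\hat G\text{ shares at least }(1+\delta)q\text{ edges with }G\big)\to0 .$$

*(ii) If $\gamma\theta^*>1$, some estimator with $\Delta q/2$ edges finds, after relabelling, all but $o(q)$ edges of $G$ with probability tending to 1.*

The two propositions are proved in Appendices B.3 and D.

*Remark.* The level $q$ in (i) is reached without any data. Indeed, $G$ is Hamiltonian with probability tending to 1 (Robinson and Wormald, 1994), so a fixed cycle shares $q$ edges with it after relabelling.

*Remark.* With observed clusters, the estimator of Proposition 4.1 only needs $n/\log q\to\infty$. In the setting of Proposition 4.2, the scale of the required sample size therefore passes from $\log q$ to $m\log q$ when the clusters are hidden.

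## 5. Illustrations

### 5.1. The empty network

For $\Sigma=I_q$, formula (1) becomes

$$\theta_0=\frac\mu2\log(1+\sigma^{-2})-\frac12\,\mathbb E\log(1+N/\sigma^2),\qquad N\sim\mathrm{Poisson}(\mu).$$

The first term is $\mu$ times the Gaussian channel capacity that appears in Romanov et al. (2022). The second is the price of not knowing the latent values, and it is substantial. For $\mu=\sigma^2=1$ we get $\theta_0\approx0.060$ and $n^*\approx17\,m\log q$, whereas the first term alone would give $2.9\,m\log q$.

### 5.2. What the associations bring

The determinant in (1) is at least 1 and, by Hadamard's inequality, at most $\prod_k(1+N_k^\mu/\sigma^2)$. With Jensen's inequality, this gives for every network

$$0<\theta_0\le\theta\le\theta_0+\tfrac12\log(1+\mu/\sigma^2).\tag{2}$$

Among homogeneous networks, the empty one is therefore the hardest. For fixed $\sigma^2$ and large $\mu$, we have $\theta/\theta_0=1+O(\log\mu/\mu)$, so that no network helps much.

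For small $\mu$ the gain can be large. Take disjoint copies of one fixed, transitive network on $b$ clusters, and write $r_l=\Sigma_{1l}/(1+\sigma^2)$. Then $\iota_1$ vanishes at $0$ and equals $-\frac12\log(1-r_l^2)$ at the $l$-th unit vector. Hence

$$\theta=\frac{\mu^2}{4}\sum_{l=1}^b\log\frac1{1-r_l^2}+O(\mu^3)\qquad(\mu\to0).$$

For the empty network only the term $l=1$ remains. For a cycle of length $b$ whose partial correlations approach $1/2$, all $\Sigma_{1l}$ approach 1, and the limiting ratio $\theta/\theta_0$ approaches $b$. A network of degree two can thus divide the threshold by an arbitrarily large factor, provided $L$ is large enough.

## 6. Discussion

Under (H1)–(H3), Proposition 3.1 bounds what any refinement of Normal-Block inference can achieve for clustering, and the bound is attained for networks of bounded degree. Section 5 shows that the network matters for clustering mainly when clusters are rarely seen. This is consistent with the experiments of Tous and Chiquet (2025), although we compare models and do not analyse their algorithms. Proposition 4.2 shows that network results obtained with observed clusters need not carry over to hidden ones.

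Our estimators take exponential time and use the true $q$, $B$, $D_j$ and $\kappa_j$. We do not claim that variational EM, or any fast method, reaches these limits. The lower bound for the network is proved only for random regular graphs with $m\le q^c$. For much larger clusters, the network may become accessible before the labels do.

# Appendices

## A. Proof of the lower bound for clustering

### A.1. Preliminaries

For a generic site we drop the index $i$, and $Y_j$ denotes the value before zero-inflation. For $j\notin U$,

$$t(U\cup\{j\})-t(U)=\frac12\log\frac{1+D_j}{\mathrm{Var}(Y_j\mid Y_U,z)}.\tag{A.1}$$

This increment is non-negative and non-decreasing in $U$. The conditional variance is at least $1/L$, and the covariance matrix of $Y_U$ has eigenvalues at least $1/L$. With $\log(1+x)\le x$, we obtain

$$t(U\cup\{j\})-t(U)\le\frac{L^2}{2}\sum_{l\in U}\Sigma_{z_jz_l}^2 .\tag{A.2}$$

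The increment is also at most $\frac12\log(1+L)$. Hence $mT(A)=O(p)$, and $f$ is Lipschitz with a constant depending only on $L$.

Let $Q$ be the law under which the $O_i$ are unchanged and the non-zero entries are independent $\mathcal N(0,1+D_j)$. It does not depend on $\Sigma$. For observations $Z$ and information $\mathcal F$, write

$$\mathcal D(Z\mid\mathcal F)=\mathbb E\,\mathrm{KL}(\mathbb P_{Z\mid\mathcal F}\,\|\,Q_Z),\qquad \Phi=\mathrm{KL}(\mathbb P_Y\|Q).$$

We repeatedly use the chain rule and the identity

$$\mathcal D(Z\mid\mathcal F,\mathcal G)=\mathcal D(Z\mid\mathcal F)+I(Z;\mathcal G\mid\mathcal F).\tag{A.3}$$

In particular, extra conditioning increases $\mathcal D$.

### A.2. Side information

Fix $\eta\in(0,1/4)$ and a large $R$, both to be chosen later. We add two kinds of observations, generated with independent randomness.

*Revealed labels.* Let $\lambda=(1+\eta^2/2)^{-1}$, and let $V$ satisfy $\mathbb P(V=v)=(1-\lambda)\lambda^v$ for $v\ge0$. Let $S$ be the union of $V$ independent copies of $O$. We reveal $(S,z_S)$.

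*Hints.* Draw $J$ uniformly in $[p]$, and a set $\Lambda_0$ containing each cluster independently with probability $1/R$. The hint is $(J,\Lambda)$, where $\Lambda=\Lambda_0\cup\{z_J\}$ if $J\notin S$, and $\Lambda=\Lambda_0$ otherwise. Under $Q$, hints are independent copies of $(J,\Lambda_0)$.

Define

$$\Psi(i,\ell)=\mathcal D(i\text{ sites and }\ell\text{ hints}\mid S,z_S),$$

so that $\Phi\le\Psi(n,0)$.

Now fix $(i,\ell)$. Let $\mathcal F$ consist of these sites and hints and of $(S,z_S)$, and let $\Pi_j$ be the law of $z_j$ given $\mathcal F$. Call a label $k$ *heavy for $j$* if $\Pi_j(k)\ge\tau:=(\log R)^{-2}$, and *light* otherwise. Set

$$\tilde A=\{j\notin S: z_j\text{ is heavy for }j\},\qquad \alpha=\frac{\mathbb E|\tilde A|}{p},\qquad \beta=\frac1p\,\mathbb E\sum_{j\notin S}\ \sum_{k\text{ light}}\Pi_j(k)^2 .$$

The next two lemmas bound the effects of a hint and of a site in terms of $\alpha$ and $\beta$.

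### A.3. Effect of a hint

**Lemma A.1.** *Let $M>0$. If $R$ is large enough in terms of $\eta$ and $M$, then for all $i,\ell,r$,*
$$\Psi(i,\ell+r)-\Psi(i,\ell)\ge r\log R\,\big[(1-2\eta)\alpha+M\beta\big].$$

*Proof.* By the chain rule and (A.3), it suffices to treat $r=1$. Condition on $\mathcal F$ and on $J=j\notin S$. The likelihood ratio of the new list is $R\,\Pi_j(\Lambda)$, so its divergence is $g=\mathbb E[Z\log Z]$ with $Z=R\,\Pi_j(\Lambda_0)$. Let $\alpha_j$ be the total mass of the heavy labels, and $\beta_j$ the sum of the squared masses of the light ones.

The heavy part $Z_h$ of $Z$ has mean $\alpha_j$, and it is either 0 or at least $R\tau$. By Jensen's inequality, we may replace the light part by its mean $1-\alpha_j$. Since $x\log x$ is superadditive and at least $x-1$,

$$g\ge\mathbb E[Z_h\log Z_h]+(1-\alpha_j)\log(1-\alpha_j)\ge\alpha_j\log(R\tau/e).$$

For a second bound, add clusters to the list at random, so that the inclusion probability rises from $1/R$ to $\tau$. This can only decrease the divergence. Then replace the heavy part by its mean. The likelihood ratio becomes $1+u$, where $u$ is a sum of independent centred variables bounded by 1. We have $\mathbb Eu^2=(1/\tau-1)\beta_j$ and $\mathbb Eu^3\le\mathbb Eu^2$. Taylor's formula gives $(1+u)\log(1+u)\ge u+u^2/2-u^3/6$, so

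$$g\ge(1/\tau-1)\beta_j/3.$$

Combine the two bounds with weights $1-\eta$ and $\eta$. As $R\to\infty$, $\log(R\tau/e)\sim\log R$ and $1/\tau\gg\log R$. Hence $g\ge\log R\,[(1-2\eta)\alpha_j+M\beta_j]$ for large $R$. Averaging over $j$ and $\mathcal F$ concludes. ∎

### A.4. Effect of a site

**Lemma A.2.** *For $m$ large enough, uniformly in $i$ and $\ell$,*
$$\Psi(i+1,\ell)-\Psi(i,\ell)\le\mathbb E\,T(\tilde A)+L^3q\Big(3\eta\alpha+\frac{2\beta}{\eta}\Big)+O\Big(\frac q{m^2}\Big).$$

*Proof.* **Decomposition.** Let $(O,Y_O)$ be the new site, $W$ its latent vector, and $U=\tilde A\cup S$. The left-hand side is $\mathcal D(O,Y_O\mid\mathcal F)$. We bound it by also conditioning on $O$, on $U\cap O$ and on the labels in $U\cap O$. We then apply the chain rule, starting with the entries in $U\cap O$. These contribute $\mathbb E\,t(U\cap O)=\mathbb E\,T(U)$, because $O$ is independent of $(z,U)$.

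For each remaining entry $j\in O\setminus U$, condition further on $W$, $z_{O\setminus j}$ and $Y_{O\setminus j}$. Let $\Pi'_j$ be the law of $z_j$ given $(\mathcal F,O\setminus j,z_{O\setminus j})$, and let $\pi_j$ be $\Pi'_j$ conditioned on the labels that are light for $j$. Lightness still refers to $\Pi_j$. The conditional law of $Y_j$ is then $\sum_k\pi_j(k)\mathcal N(W_k,D_j)$. Moreover, $W$ is independent of $(\pi_j,U,O)$.

**One light entry.** Let $\pi$ be a probability vector and $h_r$ the orthonormal Hermite polynomials. By Mehler's formula, the $\chi^2$ divergence of $\sum_k\pi(k)\mathcal N(W_k,D_j)$ from $\mathcal N(0,1+D_j)$ is

$$\sum_{r\ge1}(1+D_j)^{-r}\Big(\sum_k\pi(k)h_r(W_k)\Big)^2 .$$

We have $\mathbb E\,h_r(W_k)h_r(W_l)=\Sigma_{kl}^r$. By Schur's inequality for entrywise products, the matrix $(\Sigma_{kl}^r)_{k,l}$ has operator norm at most $L$. Since $\mathrm{KL}\le\chi^2$, the expected divergence is at most $L\|\pi\|^2/D_j\le L^2\|\pi\|^2$. The event $\{j\in O\}$ is independent of $(\pi_j,U)$ and has probability at most $L/m$. Therefore

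$$\Psi(i+1,\ell)-\Psi(i,\ell)\le\mathbb E\,T(U)+\frac{L^3}{m}\sum_j\mathbb E\big[\mathbf 1_{j\notin U}\|\pi_j\|^2\big].\tag{A.4}$$

**Sum over the light entries.** For $j\notin S$, put $w_j=\sum_{k\text{ light}}\Pi'_j(k)$ and $b_j=\sum_{k\text{ light}}\Pi'_j(k)^2\le w_j^2$. Given the information that defines $\Pi'_j$, the mean of $\mathbf 1_{j\notin U}\|\pi_j\|^2$ is $b_j/w_j$, read as 0 if $w_j=0$. It satisfies

$$\frac{b_j}{w_j}\le b_j+\sqrt{b_j}\,(1-w_j)\le\eta(1-w_j)+\frac{b_j}{\eta}.$$

We have $p^{-1}\mathbb E\sum_{j\notin S}(1-w_j)=\alpha$. To control the $b_j$, set

$$s=\frac1p\,\mathbb E\sum_{j\notin S}\|\Pi_j\|^2\le\alpha+\beta,\qquad s'=\frac1p\,\mathbb E\sum_{j\notin S}\|\Pi'_j\|^2 .$$

For each $k$, $\mathbb E[\Pi'_j(k)^2\mid\mathcal F]\ge\Pi_j(k)^2$. Hence $p^{-1}\mathbb E\sum_{j\notin S}b_j\le\beta+s'-s$.

Let $s_v$ be the value of $s$ given $V=v$. On the independent event $\{j\notin O\}$, $\Pi'_j$ is the posterior obtained when the revealed set is $S\cup O$, since hints about revealed variables play no role. Thus

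$$(1-L/m)\,s'\le\sum_{v\ge0}(1-\lambda)\lambda^vs_{v+1}\le s/\lambda .$$

For large $m$ this gives $s'-s\le\eta^2(\alpha+\beta)$. The last term of (A.4) is therefore at most $L^3q(2\eta\alpha+2\beta/\eta)$.

**Revealed entries.** Let $\xi_j=\sum_{l\in S\setminus j}\Sigma_{z_jz_l}^2$. Adding the elements of $S\cap O$ one at a time and using (A.2),

$$T(U)\le T(\tilde A)+\frac{L^4}{2m^2}\sum_{j\in\tilde A\cup S}\xi_j .$$

Given $V$ and $z_j$, the variable $\xi_j$ is a sum of independent terms in $[0,1]$. Its mean is at most $VL^2$, because $\sum_k\Sigma_{z_jk}^2\le L$. So $\mathbb E\xi_j^2=O(1)$.

Given $V$, the event $\{j\in S\}$ is independent of $\xi_j$ and has probability at most $VL/m$. The terms $j\in S$ thus contribute $O(p/m^3)$ in expectation. For $j\in\tilde A$ we use

$$\frac{L^4\xi_j}{2m^2}\le\frac\eta m+\frac{L^8\xi_j^2}{16\eta m^3}.$$

This yields $\mathbb E\,T(U)\le\mathbb E\,T(\tilde A)+\eta q\alpha+O(q/m^2)$, and the lemma follows from (A.4). ∎

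### A.5. Interpolation

**Lemma A.3.** *Fix $\gamma'>0$ and $u\ge0$ with $u+\gamma/\gamma'<1$. There are constants $\eta$, $R$ and $c>0$ such that, for $\ell=\lfloor up\log q/\log R\rfloor$,*
$$\Psi(n,\ell)\le\frac{nq}{\gamma'}f(\gamma')+O\Big(pq^{-c}+\frac{q\log q}{m}\Big).$$

*Proof.* Put $\chi=(1/\gamma'+3L^3\eta)/(1-2\eta)$. Choose $\eta$ and $\epsilon>0$ so small that $u+\gamma\chi<1-2\epsilon$. Take $R$ from Lemma A.1 with $M=2L^3\gamma'/\eta$, and let $r=\lceil\chi q/\log R\rceil$.

By the definition of $f$, $\mathbb E\,T(\tilde A)\le q(\alpha+f(\gamma'))/\gamma'$. Lemmas A.1 and A.2 then give, for all $i$ and $\ell'$,

$$\Psi(i+1,\ell')\le\Psi(i,\ell'+r)+\frac q{\gamma'}f(\gamma')+O(q/m^2).$$

Apply this $n$ times. It remains to bound $\Psi(0,\ell^*)$, where $\ell^*=\ell+nr$ satisfies $\ell^*\log R\le(1-2\epsilon)p\log q$ for large $q$.

This last step is a soft-covering estimate in the sense of Wyner (1975). Without sites, hints about different variables are independent given $S$ and the indices $J$. If $j\notin S$ receives $N$ hints, their likelihood ratio is $R^N/q$ times the size of the intersection of the lists. That size has mean at most $1+qR^{-N}$. By Jensen's inequality, for any $\vartheta\in(0,1]$,

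$$\Psi(0,\ell^*)\le p\,\mathbb E\log\Big(1+\frac{R^N}{q}\Big)\le\frac{p}{\vartheta q^{\vartheta}}\,\mathbb ER^{\vartheta N}\le\frac{p}{\vartheta q^{\vartheta}}\exp\Big(\frac{\ell^*}{p}(R^\vartheta-1)\Big),$$

where $N\sim\mathrm{Bin}(\ell^*,1/p)$. Choose $\vartheta$ with $(1-2\epsilon)(R^\vartheta-1)\le(1-\epsilon)\vartheta\log R$. The bound becomes $pq^{-\vartheta\epsilon}/\vartheta$. ∎

### A.6. Proof of Proposition 3.1(i)

Let $\zeta_\gamma=(A_\gamma,z_{A_\gamma})$, which is a function of $z$. Keeping only the columns in $A_\gamma$ and using (A.3),

$$\Phi+I(\zeta_\gamma;Y)=\mathcal D(Y\mid\zeta_\gamma)\ge n\,\mathbb E\,T(A_\gamma).$$

Also, $H(\zeta_\gamma)\le p\log2+\mathbb E|A_\gamma|\log q$. Hence

$$0\le H(\zeta_\gamma\mid Y)\le\Phi-f(\gamma)\,p\log q+p\log2 .$$

Lemma A.3 with $u=0$ and $\gamma'\downarrow\gamma$ gives the matching upper bound on $\Phi$, since $f$ is Lipschitz. So, uniformly in the parameters,

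$$\Phi=(f(\gamma)+o(1))\,p\log q,\qquad H(\zeta_\gamma\mid Y)=o(p\log q).\tag{A.5}$$

Now let $\hat z$ be an estimator, which we may take non-randomized. Let $\psi$ attain its purity, and put $U=\{j:\psi(\hat z_j)=z_j\}$. Fix $\gamma'>\gamma$ and $0<u<1-\gamma/\gamma'$, and take $\eta,R,\ell$ from Lemma A.3. Let $\mathcal F=(Y,S,z_S)$.

Given $(\mathcal F,U,\psi)$, the labels in $U$ are known, so a hint with $J\in U\setminus S$ has divergence $\log R$. The pair $(U,\psi)$ has entropy at most $p\log2+q\log q=o(p\log q)$, and $\mathbb E|S|=O(p/m)$. By (A.3),

$$\Psi(n,\ell)-\Psi(n,0)=\mathcal D(\ell\text{ hints}\mid\mathcal F)\ge u\,\mathbb E|U|\log q-o(p\log q).$$

Combining this with $\Psi(n,0)\ge\Phi$, (A.5) and Lemma A.3,

$$u\,\mathbb E\,\mathrm{pur}(\hat z)\le\frac{\gamma}{\gamma'}f(\gamma')-f(\gamma)+o(1)\le\Big(1-\frac\gamma{\gamma'}\Big)a(\gamma')+o(1).$$

The last inequality uses $A_{\gamma'}$ as a candidate in the definition of $f(\gamma)$. Letting $u\uparrow1-\gamma/\gamma'$ concludes. ∎

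## B. Construction of the estimators

### B.1. A short list of candidates

Let $\mathcal M$ be the set of matrices $\Omega$ that satisfy (H2) and have degrees at most $\Delta$. Divide $\mathcal M$ into cells according to the support of $\Omega$ and its entries rounded to multiples of $1/(nq)$. There are $\exp(O(q\log(nq)))=\exp(o(p\log q))$ cells.

Within a cell, the laws of $(z,Y)$ differ by $O(n\|\Omega-\Omega'\|_F^2)=o(1)$ in divergence, hence by $o(1)$ in total variation. In each cell, choose a representative whose value of $a(\gamma')$ is within $1/q$ of the supremum over the cell. It suffices to prove Proposition 3.1(ii) when $\Omega$ is a representative.

Use the first $n_1=\lceil\gamma'm\log q\rceil$ sites. By (A.5), there is $\delta_q\to0$ such that the entropy of $\zeta_{\gamma'}$ given these sites is at most $\delta_q^2\,p\log q$, for every representative. Let $\mathcal L$ be the set of partial labellings whose posterior probability of being $\zeta_{\gamma'}$ is at least $q^{-\delta_qp}$ under some representative. Then

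$$|\mathcal L|\le\exp(o(p\log q)).$$

Markov's inequality, applied to minus the log-posterior, shows that the true $\zeta_{\gamma'}$ belongs to $\mathcal L$ with probability at least $1-\delta_q$.

### B.2. Proof of Proposition 3.1(ii)

We select a candidate using the other $n_2=n-n_1$ sites. Each candidate defines disjoint groups $\mathcal C_1,\dots,\mathcal C_q$. We empty those with more than $2m$ members. If $\mathcal C_k\cap O_i$ has exactly two elements $j$ and $l$, let

$$s_{ik}=1-e^{(D_j+D_l)/2}\cos(Y_{ij}-Y_{il}),$$

and let $s_{ik}=0$ otherwise. The score of the candidate is $(n_2q)^{-1}\sum_{i,k}s_{ik}$.

**Mean.** Given $z$ and $O_i$, a term associated with the pair $\{j,l\}$ has mean $1-\exp(\Sigma_{z_jz_l}-1)$. This is 0 if $z_j=z_l$, and at least $1-e^{-1/L}$ otherwise, by (H2). A given pair in $\mathcal C_k$ equals $\mathcal C_k\cap O_i$ with probability at least $c/m^2$. Let $b$ be the number of ordered pairs that share a group but not a true label. Given $z$, the mean score is 0 if $b=0$, and it is at least $cb/(m^2q)$ in general.

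**Fluctuations.** Condition on $z$ and $\mathcal L$. Let $N_{ik}$ count the members of true cluster $k$ in $O_i$. Given also the $O_i$, the sum $\sum s_{ik}$ is a Lipschitz function of the standard Gaussian variables that generate the $W_i$ and the $\varepsilon_{ij}$. Each $Y_{ij}$ enters at most one term, so the squared Lipschitz constant is $O(\sum_{i,k}N_{ik}^2)$. This bound is the same for all candidates, and its expectation is $O(n_2q)$. Gaussian concentration thus controls the score around its mean given the $O_i$.

That conditional mean is itself an average of $n_2q$ independent variables in $[0,1]$, to which Hoeffding's inequality applies. By a union bound, the largest deviation of a score from its mean given $z$ is, in probability,

$$O\Big(\sqrt{\log(2+|\mathcal L|)/(n_2q)}\Big)=o(1),$$

because $n_2q$ is of order $p\log q$.

**Selection.** Take $\epsilon_q\to0$ so slowly that all deviations are at most $\epsilon_q$ with probability tending to 1. Among candidates of score at most $\epsilon_q$, choose one whose groups cover the most variables. Label the other variables arbitrarily.

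With probability tending to 1, the true $\zeta_{\gamma'}$ is eligible. It loses only variables whose cluster has more than $2m$ members, and their expected number is $o(p)$. On the same event, the chosen candidate has $b=o(m^2q)$.

Let $x_k$ count the members of its $k$-th group that do not carry the most frequent true label in that group. Then $b\ge\sum_k|\mathcal C_k|x_k\ge\sum_kx_k^2$, so $\sum_kx_k\le\sqrt{qb}=o(p)$. The expected purity is therefore at least $a(\gamma')-o(1)$. ∎

### B.3. Proof of Proposition 4.1

Fix $\gamma''\in(\gamma',\gamma)$. Proposition 3.1(ii), applied to the first $\lceil\gamma''m\log q\rceil$ sites, gives $\hat z$ with purity tending to 1. The statements below hold with probability tending to 1.

**Matching the clusters.** The true cluster sizes $m_k$ satisfy $\sum_k|m_k-m|=o(p)$. Hence a set of clusters contains $o(p)$ variables if and only if it has $o(q)$ elements. The optimal map $\psi$ therefore misses only $o(q)$ clusters, and all but $o(q)$ clusters have exactly one preimage. We may thus replace $\psi$ by a permutation at the cost of $o(p)$ errors. After relabelling, there is a set $\mathcal K$ of $(1-o(1))q$ clusters for which, uniformly, $m_k\sim m$ and the estimated and true clusters differ by $o(m)$ variables.

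**Estimating the covariances.** For $k\ne l$, consider the remaining sites at which the estimated clusters $k$ and $l$ each show exactly one non-zero value. Let $\hat\Sigma_{kl}$ be the average product of these two values, or 0 if there is no such site. Put $\hat\Sigma_{kk}=1$.

For $k,l\in\mathcal K$, a site is usable with probability at least $c$. By (H3), the two variables then have true labels $k$ and $l$ with probability $1-o(1)$. Given $(z,\hat z)$, the products are independent and sub-exponential, with mean $\Sigma_{kl}+o(1)$. The number of sites is much larger than $\log q$, so Bernstein's inequality and a union bound give

$$\max_{k,l\in\mathcal K}|\hat\Sigma_{kl}-\Sigma_{kl}|=o(1).$$

**Estimating the network.** For $\Omega'\in\mathcal M$, let $\epsilon(\Omega')$ be the least $\epsilon$ such that $(\Omega')^{-1}$ and $\hat\Sigma$ agree entrywise within $\epsilon$ on some set of at least $(1-\epsilon)q$ clusters. Let $\hat\Omega$ minimize this quantity up to $1/q$. Since $\epsilon(\Omega)=o(1)$, the matrices $\hat\Omega^{-1}$ and $\Sigma$ agree within $o(1)$ on a set $\mathcal K'$ of $(1-o(1))q$ clusters.

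Now write $\hat\Omega-\Omega=\hat\Omega(\Sigma-\hat\Omega^{-1})\Omega$. Entry $(k,l)$ is $o(1)$ whenever $\mathcal K'$ contains $k$, $l$ and their neighbours in both networks. This excludes only $o(q)$ rows and columns. Each row and column of $\hat\Omega-\Omega$ has at most $2\Delta+1$ non-zero entries, all bounded. Thus $\|\hat\Omega-\Omega\|_F^2=o(q)$. ∎

## C. Proofs for the spherical model

### C.1. Contribution of a cluster

Increasing $N_k$ by one multiplies the determinant in (1) by $1+v_{kk}(N)/\sigma^2$. Differentiating the Poisson expectation gives $d\theta/d\mu=q^{-1}\sum_k\mathbb E\,\iota_k(N^\mu)$. Hence $\theta=q^{-1}\sum_k\theta_k$, as stated in Section 3.2.

### C.2. Contribution of a variable

We use the random-order argument of Shapley (1971). Let $N^{x,j}$ count the labels in a random subset of $[p]\setminus\{j\}$ with inclusion probability $x/m$, and put

$$\phi_j=\int_0^\mu\mathbb E\big[\iota_{z_j}(N^{x,j})\mid z\big]\,dx .$$

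Give the variables independent arrival times, uniform on $[0,\mu]$, and expand $t(A\cap O)$ in order of arrival. The increment (A.1) equals $\iota_{z_j}$ evaluated at the label counts of the earlier variables. It can only grow if earlier variables outside $A$ are included. Therefore

$$mT(A)\le\sum_{j\in A}\phi_j,\quad\text{with equality for }A=[p].\tag{C.1}$$

**Lemma C.1.** *For each $\epsilon>0$ there is $c>0$ such that, for large $m$ and all $j,k$,*
$$\mathbb P\big(|\phi_j-\theta_k|>\epsilon\mid z_j=k\big)\le2e^{-cm}.$$

*Proof.* After averaging over the other labels, $N^{x,j}$ counts $\mathrm{Bin}(p-1,x/m)$ independent uniform labels. This binomial law is within $O(1/m)$ of $\mathrm{Poisson}(xq)$ in total variation (Barbour and Hall, 1984). Since $\iota_k$ is bounded, $\mathbb E[\phi_j\mid z_j=k]=\theta_k+O(1/m)$.

Increasing $N_l$ by one decreases $v_{kk}$ by $v_{kl}^2/(\sigma^2+v_{ll})$. It thus increases $\iota_k$ by at most $v_{kl}^2/(2\sigma^4)$, and $\sum_lv_{kl}^2\le L$. As a function of one other label $z_r$, the variable $\phi_j$ is therefore a constant plus $g(z_r)/m$, where $g\ge0$ and $\sum_lg(l)=O(1)$.

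Reveal the other labels one by one. The Doob martingale of $\phi_j$ has increments $O(1/m)$ and conditional variances $O(1/(m^2q))$, which sum to $O(1/m)$. Bernstein's inequality for martingales (Freedman, 1975) concludes. ∎

By (C.1), $f(\gamma')\le p^{-1}\sum_j\mathbb E(\gamma'\phi_j-1)_+$. The $\phi_j$ are bounded, so for any fixed $\bar\theta<1/\gamma'$,

$$f(\gamma')=O\big(q^{-1}\#\{k:\theta_k>\bar\theta\}+e^{-cm}\big).\tag{C.2}$$

### C.3. Proof of Proposition 3.2

Let $E=\sum_j|\phi_j-\theta^*|$. Homogeneity and Lemma C.1 give $\mathbb E E=o(p)$. Compare $A_\gamma$ with $\emptyset$ and with $[p]$, using (C.1):

$$(1-\gamma\theta^*)\,|A_\gamma|\le\gamma E,\qquad(\gamma\theta^*-1)\,(p-|A_\gamma|)\le\gamma E .$$

So $a(\gamma)\to0$ if $\gamma\theta^*<1$, and $a(\gamma)\to1$ if $\gamma\theta^*>1$. The claims on purity follow from Proposition 3.1, with $\gamma'$ between $\gamma$ and $1/\theta^*$. ∎

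## D. Proof for random regular networks

### D.1. Homogeneity

We have $\Xi_{kk}^2=[(I_q-\omega\mathsf A_G)^{-1}]_{kk}\ge1$. The Neumann series writes $\Xi_{kk}^2v_{kk}(N)$ as a sum over closed walks from $k$. Each step has weight $\omega$, and each visit to a cluster $l$ has weight $(1+N_l/(\sigma^2\Xi_{ll}^2))^{-1}$.

The visit weights are at most 1 and are Lipschitz in $\Xi_{ll}^2$, uniformly in $N_l$. Walks longer than $r$ contribute $O((\Delta|\omega|)^r)$. The same expansion, without visit weights, gives $\Xi_{ll}^2$.

Let $\theta^*$ be the value of $\theta_k$ given by these expansions on the infinite $\Delta$-regular tree. For every $\epsilon>0$, there is then a radius such that $|\theta_k-\theta^*|\le\epsilon$ whenever the ball of that radius around $k$ is a tree. A random regular graph has a bounded expected number of cycles of each fixed length (Bollobás, 1980). Hence

$$\mathbb E\,\#\{k:|\theta_k-\theta^*|>\epsilon\}=O(1).\tag{D.1}$$

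The networks are thus homogeneous in probability, and $\theta^*>0$ by (2).

### D.2. Proof of Proposition 4.2(ii)

Take $\gamma'\in(1/\theta^*,\gamma)$. Propositions 3.2 and 4.1, applied conditionally on $G$, give $\|\hat\Omega-\Omega\|_F^2=o(q)$ in probability after relabelling. On edges, $|\Omega_{kl}|\ge|\omega|$, and all but $o(q)$ entries are estimated within $|\omega|/3$. The $\Delta q/2$ pairs with the largest $|\hat\Omega_{kl}|$ therefore include all but $o(q)$ edges. ∎

### D.3. Proof of Proposition 4.2(i)

Choose $\gamma'>\gamma$ and $\bar\theta$ with $\theta^*<\bar\theta<1/\gamma'$. Since $Q$ does not depend on $G$, we have $I(G;Y)\le\mathbb E_G\Phi$. Lemma A.3 with $u=0$, together with (C.2) and (D.1), gives a constant $c_0\in(0,1)$ such that

$$\frac{I(G;Y)}{q\log q}=O\Big(\frac mq+me^{-c_0m}+mq^{-c_0}+\frac1m\Big).$$

This tends to 0 when $m\to\infty$ and $m\le q^{c_0/2}$.

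Let $h=\lceil(1+\delta)q\rceil$, and let $\mathcal E$ be the event in the statement. In the configuration model, $h$ prescribed edges are all present with probability at most $\Delta^{2h}/h!$. Indeed, there are at most $\Delta^{2h}$ choices of half-edges. Each choice occurs with probability at most the inverse of a product of $h$ distinct positive integers. Conditioning on the graph being simple costs a bounded factor (Bollobás, 1980).

If $G$ and $Y$ were independent, a union bound over relabellings and over subsets of the edges of $\hat G$ would give $\mathcal E$ a probability at most

$$O(1)\;q!\;2^{\Delta q/2}\,\frac{\Delta^{2h}}{h!}\le\exp\big(-\delta q\log q+O(q)\big).$$

The data-processing inequality, applied to the indicator of $\mathcal E$, now yields

$$\mathbb P(\mathcal E)\le\frac{I(G;Y)+\log2}{\delta q\log q-O(q)}\longrightarrow0 .$$

This proves (i). ∎
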